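# The Excitation Level of White-Noise Exploration: Sharp Asymptotics for Random Hankel Data Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven control designs need a positive definite data Gram matrix, and white noise is the usual input for obtaining one. We determine how well white noise does this in short experiments. Let $\lambda_{L,N}$ be the least eigenvalue of the sample covariance of $N$ consecutive length-$L$ windows of an i.i.d. zero-mean input. The input is Gaussian or bounded, with nonsingular covariance and a fixed number $m$ of channels. If $L\to\infty$ and $(m+\delta)L\le N=o(L\log L/(\log\log L)^2)$ for a fixed $\delta>0$, then, in probability,

$$\log\frac1{\lambda_{L,N}}=(2+o(1))\sqrt{\frac{\log L}{m+2}\,\log\frac{N+2L}{N-mL}}.$$

This gives a data validity guarantee for all controllable deterministic LTI systems from one trajectory, without restarts or a stabilizing gain. It also gives the asymptotic stopping time of off-policy data collection on a randomly initialized delay line, for thresholds smaller than every power of $1/\log L$.

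## I. Introduction

The data-driven LMIs and value iteration of Lee and Kim [1] work once the Gram matrix $S$ of the state-input samples is positive definite. Their basic off-policy scheme [1, Algorithm 2] excites a single trajectory until $\lambda_{\min}(S)>\varepsilon$. For this scheme they assume persistent excitation. They prove asymptotic validity of Gaussian exploration for two variants, one using restarts and the other a stabilizing gain. The question behind these results is quantitative: how long must white noise be applied to reach a given level $\varepsilon$?

The answer depends on the least singular value of a random block Hankel matrix. For $N$ independent samples in dimension $mL$, the least eigenvalue of the sample covariance stays bounded away from zero when $N\ge(m+\delta)L$ [2]. Overlapping windows of one signal behave differently, because among roughly $L$ narrow frequency bands, one is likely to be excited very poorly. This paper computes the resulting loss, with the exact constant in its exponent.

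**Related works**: Persistent excitation enters data-driven control through the fundamental lemma [3]. Its quantitative versions [4], [5] take a lower bound on the least singular value of the input Hankel matrix as a hypothesis. Minimal experiments for robust stabilization and online input design are studied in [6], [7]. For random inputs, concentration arguments give a constant lower bound when $N$ exceeds $L$ by logarithmic factors [8], [9].

The closest work is by Onatski and Kargin [10]. For scalar Gaussian inputs with $N$ proportional to $L$, they show that $\lambda_{L,N}$ tends to zero faster than every power of $1/\log L$. They also prove a polynomial lower bound for the circulant analogue. To our knowledge, it was not known whether the decay is polynomial.

Several ideas below are borrowed. Circulant embedding and localization in frequency were used for the largest eigenvalue by Sen and Virág [11]. Sorting candidate null vectors into classes is common in random matrix theory [12], and planting a solution is a standard change of measure. We also use Szegő's theory [13] and logarithmic potentials [14].

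**Contribution**: Theorem 1 proves the formula in the abstract under the assumptions stated there. In particular, if $N/L\to c\in(m,\infty)$, then $\lambda_{L,N}=\exp(-\Theta(\sqrt{\log L}))$, so the decay is slower than every power of $L$. Theorem 2 gives the consequences for data collection. The main step is a sharp small-ball estimate (Propositions 1 and 2). It rests on the fact that one approximate null vector of a Hankel matrix generates an ellipsoid of them, whose volume is bounded below through the strong Szegő constant.

**Notation**: $\mathcal P_k$: complex polynomials of degree less than $k$; $f_j$: coefficient of $z^j$ in $f$; $f^{(i)}$: $i$th component of a vector polynomial; $|\cdot|$: Euclidean norm of a value; $\langle f\rangle$: mean over the unit circle $z=e^{\mathrm i\theta}$; $\|f\|^2=\langle|f|^2\rangle=\sum_j|f_j|^2$; $\mathsf T_k(w)$: matrix of the form $\langle|f|^2w\rangle$ on $\mathcal P_k$; $\mathcal D$: Fourier multiplier $|k|$, on the circle or the line; $E(f)=\frac12\langle f\,\mathcal Df\rangle=\sum_{k\ge1}k|f_k|^2$ for real $f$.

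## II. Problem formulations and preliminaries

The system is
$$x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m.$$
The data matrix and stopping time of [1, Algorithm 2] are
$$S_T=\frac1T\sum_{k=0}^{T-1}\begin{bmatrix}x(k)\\u(k)\end{bmatrix}\begin{bmatrix}x(k)\\u(k)\end{bmatrix}^{\top},\qquad \tau_\varepsilon=\min\{T:\lambda_{\min}(S_T)>\varepsilon\}.$$

**Assumption 1.** The number $m$ is fixed. The inputs $u(k)$ are i.i.d. with a fixed law that has mean zero and nonsingular covariance, and is either Gaussian or boundedly supported.

**Definition 1 (Excitation level).** Let $\mathcal H_{L,N}(u)$ be the $N\times mL$ matrix with rows $[u(k)^\top\ \cdots\ u(k+L-1)^\top]$, $0\le k<N$. The excitation level is
$$\lambda_{L,N}=\sigma_{\min}(\mathcal H_{L,N}(u))^2/N.$$

We let this matrix act on $v\in\mathcal P_L^m$. The $k$th entry of the image is $(v\star u)(k):=\sum_jv_j^\top u(k+j)$.

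**Problem 1.** Find the asymptotics of $\lambda_{L,N}$, and deduce those of $\tau_\varepsilon$.

For $c>m$, define the rate $\mathcal I(c)$ by
$$\frac1{\mathcal I(c)}=\frac1{m+2}\log\frac{c+2}{c-m}=\frac1{m+2}\int_{-m}^2\frac{ds}{c+s}.$$
On $c\ge m+\delta$, the integral shows that $\mathcal I(c)\asymp c$, and that $\mathcal I(c')/\mathcal I(c)\to1$ when $c'/c\to1$. It also gives
$$\mathcal I((1+\eta)c)\ge(1+\eta/3)\,\mathcal I(c)\qquad(c>m,\ \eta>0).\tag{1}$$

We use three published results and one elementary lemma.

**Lemma 1 (Szegő [13, Section 1.7 and Chapter 6]).** If $f$ is real and continuous with $E(f)<\infty$, then
$$\log\det\mathsf T_k(e^f)\le k\langle f\rangle+E(f).$$
Equality holds if $e^{-f}$ is a trigonometric polynomial of degree at most $k$.

**Lemma 2 (Pólya; see [15, Chapter 5]).** For a monic polynomial $p$ of degree $k$, the set $\{z\in\mathbb C:|p(z)|\le r^k\}$ has area at most $\pi r^2$.

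**Lemma 3 (Zaitsev [16]).** Let $X$ be a sum of independent zero-mean vectors in $\mathbb R^k$, each of norm at most $\tau$. Let $G$ be Gaussian with the same mean and covariance. For every Borel set $\mathcal A$ with $h$-neighborhood $\mathcal A^h$,
$$\mathbb P[X\in\mathcal A]\le\mathbb P[G\in\mathcal A^h]+Ck^{5/2}\exp\big(-h/(Ck^{5/2}\tau)\big),$$
where $C$ is absolute. The same holds with $X$ and $G$ exchanged.

**Lemma 4 (Christoffel envelope).** Let $w>0$ be a function on the set $\mathbb G$ of $M$th roots of unity, and let $k\le M$. Put
$$\|f\|_w^2=\frac1M\sum_{\mathbb G}|f|^2w,\qquad K(z)=\max_{0\ne f\in\mathcal P_k}\frac{|f(z)|^2}{\|f\|_w^2}.$$
Then $K$ is a positive trigonometric polynomial of degree less than $k$, and $Kw\le M$ on $\mathbb G$. Moreover, $\langle|f|^2/K\rangle\le\|f\|_w^2$ on $\mathcal P_k$. The logarithm of the determinant of $\|\cdot\|_w^2$ on $\mathcal P_k$ is at least $-k\langle\log K\rangle+E(\log K)$.

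*Proof.* The function $K$ is the sum of the squared moduli of an orthonormal basis. The two inequalities follow from its definition. The last claim follows from the second inequality and the equality case of Lemma 1. ∎

## III. Small-ball estimates for short data records

In this section, $y(0),y(1),\ldots$ are independent standard Gaussian vectors in $\mathbb C^m$, so each entry has density $e^{-|z|^2}/\pi$, unless the real case is specified. We study $\mathcal H=\mathcal H_{\ell,\nu}(y)$. Put $M=\ell+\nu$, and assume that $\ell,\nu,t\to\infty$ with
$$\nu\ge(m+\delta)\ell,\qquad t=o(\ell),\qquad \ell\log M=o(t^2).\tag{2}$$

Write $d=\nu-m\ell$, $\kappa=m+2$ and $\mathcal I=\mathcal I(\nu/\ell)$. The symbol $\mathrm{poly}$ denotes a factor $M^{O(1)}$, and $X\lesssim Y$ means $X\le e^{O(M\log M)}Y$. Constants depend only on $m$ and $\delta$. By (2), $\log M=o(t)$ and $M\log M=o(\mathcal It^2)$, so both kinds of loss are negligible.

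Extend the samples appearing in $\mathcal H$ by zero. For a vector Laurent polynomial $f$, put $y[f]=\sum_ky(k)^\top f_k$. Then $(\mathcal Hv)_j=y[z^jv]$ for $0\le j<\nu$.

We first construct the optimal profile of $\log|v|$ for an approximate null vector $v$.

**Lemma 5 (Extremal profile).** There is a continuous function $\phi\ge0$ on the circle with the following properties.

1. Its total variation is $2t$, and $\phi(\theta)\ge t-1$ for $|\theta|\le M^{-2}$. Also, $-d/5\le\mathcal D\phi\le\ell/2$.
2. $2d\langle\phi\rangle+4\kappa E(\phi)=(1+o(1))\mathcal It^2$.
3. For every smooth $\psi$ with $0\le\psi\le2t$, $\psi(0)\ge t$ and $\mathcal D\psi\le\ell/2$,
$$\langle\psi\,(2d+4\kappa\mathcal D\phi)\rangle-4\kappa E(\phi)\ge(1-o(1))\mathcal It^2.$$

*Proof.* On the line, the harmonic extension of $\sqrt{(r^2-x^2)_+}$ is $\operatorname{Im}(\sqrt{z^2-r^2}-z)$. Hence
$$\mathcal D\sqrt{(r^2-x^2)_+}=1-\frac{|x|}{\sqrt{x^2-r^2}}\mathbf 1_{|x|>r}.\tag{3}$$
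Define
$$G_R(x)=\int_0^R\frac{\sqrt{(r^2-x^2)_+}}{r^2}\,dr,\qquad \beta_R(x)=\frac{1-\sqrt{(1-R^2/x^2)_+}}{\pi R}.$$
Then $G_R\ge0$ is supported in $[-R,R]$ and has integral $\pi R/2$, while $\beta_R$ is a probability density. Integrating (3) gives $\mathcal D(G_R-G_r)=\pi(\beta_r-\beta_R)$. Letting $r\to0$ gives $\mathcal DG_R=\pi(\delta_0-\beta_R)$, where $\delta_0$ is the unit mass at $0$.

Choose $\alpha,a,b$ by
$$\kappa\alpha=\mathcal It,\qquad \frac\alpha b=\frac d{2\kappa},\qquad \frac\alpha a=\frac d{2\kappa}+\frac\ell2,$$
and put $\phi=\alpha(G_b-G_a)$. Then $b/a=(\nu+2\ell)/(\nu-m\ell)$, so $\phi(0)=\alpha\log(b/a)=t$. Also, $a\asymp b\asymp t/\ell\to0$.

The function $\phi$ is even and nonincreasing in $|x|$, and $\phi(x)\ge t(1-x^2/a^2)$. By (3), $\mathcal D\phi=\pi\alpha(\beta_a-\beta_b)$ is at most $\ell/2$, equals $\ell/2$ on $[-a,a]$, and is negative outside $[-b,b]$.

Now regard $\phi$ and $G_R$ as functions on the circle. This replaces $\beta_R$ by its periodization, which equals $\beta_R+O(R)$ on $[-\pi,\pi]$. The bound $\mathcal D\phi\le\ell/2$ persists because the added translates of $\mathcal D\phi$ are negative. Since $\pi\alpha\beta_b\le d/(2\kappa)\le d/6$, the first property follows.

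On the line, using $a\ell/2=\alpha(b-a)/b$, we have
$$\int\phi=\frac{\pi\alpha(b-a)}2,\qquad \int\phi\beta_b=\frac{a\ell}4,\qquad \int\phi\beta_a=t-\frac1\pi\int G_a\mathcal D\phi=t-\frac{a\ell}4.$$
Therefore, on the circle,
$$2d\langle\phi\rangle=\frac{\kappa\alpha a\ell}2,\qquad 4E(\phi)=\alpha\Big(t-\frac{a\ell}2\Big)+O(\alpha tb^2).$$
This proves the second property, because $\kappa\alpha t=\mathcal It^2$.

For the third, let $\beta_a$ denote the periodized density. We have $2d+4\kappa\mathcal D\phi\ge4\pi\kappa\alpha\beta_a-O(\alpha b)$ and
$$\int\psi\beta_a=\psi(0)-\frac1\pi\int G_a\mathcal D\psi\ge t-\frac{a\ell}4.$$
So the expression in the third property is at least
$$2\kappa\alpha(t-a\ell/4)-\kappa\alpha(t-a\ell/2)-O(\alpha tb)=(1-o(1))\kappa\alpha t.\qquad∎$$

A plain union bound would overcount approximate null vectors. The next proof divides by a lower bound on their multiplicity.

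**Proposition 1 (Upper estimate).** Under (2),
$$\mathbb P[\sigma_{\min}(\mathcal H)\le e^{-t}]\le\exp\big(-(1-o(1))\mathcal It^2\big).$$
For real standard Gaussian $y$, the same bound holds with $\mathcal I/2$ in place of $\mathcal I$.

*Proof.* The event $\|y\|>M$ has probability $e^{-\Omega(M^2)}$, which is negligible. So suppose that $\|y\|\le M$, and that some $v\in\mathcal P_\ell^m$ satisfies $\|v\|=e^t$ and $\|\mathcal Hv\|\le1$.

*Step 1: classes.* Let $w$ be the function on $\mathbb G$ whose values are powers of two and satisfy $w\le1+|v|^2<2w$. The number of possible functions $w$ is $\lesssim1$. It therefore suffices to bound the probability of the event $\mathcal A_w$ that $\|y\|\le M$ and such a $v$ exists for a fixed $w$.

Apply Lemma 4 to $(\mathcal P_\nu,w)$ and $(\mathcal P_\ell,1/w)$, obtaining $K_1$ and $K_2$. The product $K_1K_2$ is a positive trigonometric polynomial of degree less than $M$ and is at most $M^2$ on $\mathbb G$. Its mean is thus at most $M^2$, and $K_1K_2\le2M^3$ everywhere.

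Testing $K_2$ on the constant $1$ and on the components of $v$ gives $K_2\ge1$ and $2K_2\ge|v|^2$. Also, $K_2\le\ell\max w$. Put
$$\psi=\tfrac12\log(2K_2),\qquad \tilde\psi=\tfrac12\log(4M^3/K_1).$$
These functions depend only on $w$. They satisfy $0\le\psi\le\tilde\psi$ and $t\le\max\psi\le2t$.

Factor $K_2$ by the Fejér–Riesz theorem. Since
$$\mathcal D\log|1-\zeta z|=-\operatorname{Re}\frac{\zeta z}{1-\zeta z}\le\frac12\qquad(|\zeta|<1),$$
we obtain $\mathcal D\psi\le\ell/2$.

*Step 2: more approximate null vectors.* Write $K_1=|q|^2$, where $q\in\mathcal P_\nu$ has no zero in the closed disc. By Step 1, $|q|$ and $|qv|$ are at most $\mathrm{poly}$ on the circle. Define
$$R(z)=v(z)^\top\sum_ky(k)z^{-k}=\sum_jy[z^jv]\,z^{-j},$$
so that $y[fv]=\langle fR\rangle$ for scalar $f$.

Split $R=R^-+R^0+R^+$ according to $j<0$, $0\le j<\nu$ and $j\ge\nu$. Then $\|qR\|\le\mathrm{poly}$ and $\|R^0\|=\|\mathcal Hv\|\le1$. The product $qR^-$ contains only positive powers, and $qR^+$ only negative powers. They are orthogonal, so $\|qR^+\|\le\mathrm{poly}$.

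Let $\Pi$ retain the nonnegative powers of $z$. For $g\in\operatorname{span}(z^{-1},\ldots,z^{-\nu})$, set $f=qg$ and
$$Cg:=v\,\Pi f-\Pi(vf)=-\Pi\big(v(f-\Pi f)\big)\in\mathcal P_\ell^m.$$
For $0\le j<\nu$, inspection of the powers gives
$$y[z^jCg]=\langle z^j(\Pi f)R^0\rangle+\langle z^jg\,qR^+\rangle-y[z^j\Pi(vf)].$$
Both $\|f\|$ and $\|vf\|$ are at most $\mathrm{poly}\,\|g\|$. Consequently,
$$\|\mathcal HCg\|\le\mathrm{poly}\,\|g\|,\qquad |Cg|\le\mathrm{poly}\,\sqrt w\,\|g\|\ \text{ on }\mathbb G.\tag{4}$$

*Step 3: their volume.* We have $(f-\Pi f)/q=g-(\Pi f)/q$, and the two terms on the right are orthogonal. Averaging over $\mathbb G$ computes the norms of polynomials in $\mathcal P_M$ exactly. Lemma 4 therefore gives
$$\Big\|\frac{f-\Pi f}q\Big\|^2\le\|g\|^2+\|\Pi f\|_w^2\le\|g\|^2+\|\Pi f\|^2+\|v\Pi f\|^2\le\mathrm{poly}\,(\|g\|^2+\|Cg\|^2).$$

The map $g\mapsto f-\Pi f$ is triangular with diagonal entries $q(0)$, and $\log|q(0)|^2=\langle\log K_1\rangle$. By Lemma 1, the form on the left has determinant
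$$|q(0)|^{2\nu}\det\mathsf T_\nu(1/K_1)=e^{E(\log K_1)}=e^{4E(\tilde\psi)}.$$
Thus $\det(I+CC^*)=\det(I+C^*C)\gtrsim e^{4E(\tilde\psi)}$.

Let $\mathcal V_w=\{v'\in\mathcal P_\ell^m:w/4\le1+|v'|^2\le4w\text{ on }\mathbb G\}$. Consider the ellipsoid of all points $v'=v+h+Cg$ with $h\in\mathcal P_\ell^m$ and $\|h\|^2+\|g\|^2\le1/\mathrm{poly}$. By (4), for a suitable polynomial, all its points lie in $\mathcal V_w$ and satisfy $\|\mathcal Hv'\|\le2$. Hence, on $\mathcal A_w$,
$$\operatorname{vol}\{v'\in\mathcal V_w:\|\mathcal Hv'\|\le2\}\gtrsim e^{4E(\tilde\psi)}.\tag{5}$$

*Step 4: first moment.* Fix $v'\in\mathcal V_w$. A Gaussian integral and Lemma 4 give
$$\mathbb P[\|\mathcal Hv'\|\le2]\le e^4\,\mathbb E\,e^{-\|\mathcal Hv'\|^2}=\frac{e^4}{\det\mathsf T_\nu(1+|v'|^2)}\lesssim e^{-2\nu\langle\tilde\psi\rangle-4E(\tilde\psi)}.$$
Each component of $v'$ has $\|\cdot\|_{1/w}$-norm at most $2$. So Lemma 4 also gives
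$$\operatorname{vol}\mathcal V_w\lesssim e^{2m\ell\langle\psi\rangle-4mE(\psi)}.$$
Taking expectations in (5) yields $\mathbb P[\mathcal A_w]\lesssim e^{-\mathcal C}$, where
$$\mathcal C=2\nu\langle\tilde\psi\rangle+8E(\tilde\psi)-2m\ell\langle\psi\rangle+4mE(\psi).$$

Rotate $\psi$ and $\tilde\psi$ so that $\psi(0)\ge t$. Apply the inequality $E(f)\ge\langle f\mathcal D\phi\rangle-E(\phi)$ to both functions. Since $2\nu+8\mathcal D\phi\ge0$ and $\tilde\psi\ge\psi$, we obtain
$$\mathcal C\ge\langle\psi\,(2d+4\kappa\mathcal D\phi)\rangle-4\kappa E(\phi).$$
Lemma 5 completes the complex case.

For real $y$, choose $v$ with real coefficients. Then $w$ is invariant under conjugation, and $q,g,h,v'$ can be taken with real coefficients. Every volume and Gaussian integral involves the square root of the same determinant, so $\mathcal C$ is halved. ∎

**Proposition 2 (Lower estimate).** Under (2), for complex Gaussian $y$,
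$$\mathbb P[\sigma_{\min}(\mathcal H)\le e^{-t}]\ge\exp\big(-(1+o(1))\mathcal It^2\big).$$

*Proof.* Changing $\ell$ by one or $t$ by $O(\log M)$ does not affect the claim. We therefore take $\mathcal H=\mathcal H_{\ell+1,\nu}$ and bound the probability that $\sigma_{\min}(\mathcal H)\le\mathrm{poly}\,e^{-t}$. Let $\mathcal H'=\mathcal H_{\ell,\nu}$ consist of its first $m\ell$ columns.

*Step 1: nodes.* By Lemma 5, the densities
$$\rho_0=\frac{d+2\mathcal D\phi}{2\pi},\qquad \rho_1=\frac{\ell-2\mathcal D\phi}{2\pi},\qquad \rho_2=\cdots=\rho_m=\frac\ell{2\pi}$$
are nonnegative. Their masses are $d,\ell,\ldots,\ell$, and their sum is $\nu/(2\pi)$.

For each $i$, divide the circle into arcs of unit $\rho_i$-mass, and form $Z_i$ by choosing one point in each arc. Every arc has length at least $2\pi/\nu$. We can therefore choose all $\nu$ points, one after another, at mutual distances at least $M^{-3}$.

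For any function $f$, the difference between $\sum_{Z_i}f$ and $\int f\rho_i$ is at most the total variation of $f$. Also,
$$\int\log|z-e^{\mathrm i\theta}|\,\rho_1(\theta)\,d\theta=\phi(z)-\langle\phi\rangle\qquad(|z|=1),$$
as one checks on Fourier coefficients. It follows that
$$\sum_{\zeta\in Z_1}\log\max(|z-\zeta|,M^{-3})=\phi(z)-\langle\phi\rangle+O(\log M).\tag{6}$$

Let $\Delta(Z)$ denote the Vandermonde determinant of $Z$. Summing (6) over $z\in Z_1$ and using $\int(\phi-\langle\phi\rangle)\rho_1=-4E(\phi)$ gives
$$|\Delta(Z_1)|^2\gtrsim e^{-4E(\phi)}.\tag{7}$$
The same argument with constant densities gives $|\Delta(Z_i)|\gtrsim1$ for $i\ge2$, and $|\Delta(Z_0\cup\cdots\cup Z_m)|\gtrsim1$.

*Step 2: planted vectors.* Put $p(z)=e^{\langle\phi\rangle}\prod_{\zeta\in Z_1}(z-\zeta)$. Let $\mathcal V$ consist of the vector polynomials with components
$$v^{(i)}(z)=p(z)\Big(\mathbf 1_{i=1}+\sum_{\zeta\in Z_1}\frac{a_{i\zeta}}{z-\zeta}\Big),\qquad |a_{i\zeta}|\le M^{-12}.$$
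They share their coefficient of $z^\ell$, so $\mathcal V$ lies in an affine space of complex dimension $m\ell$.

Evaluation at $Z_1$ shows that the real Jacobian of each component is
$$\frac{\prod_{\zeta\in Z_1}|p'(\zeta)|^2}{|\Delta(Z_1)|^2}=e^{2\ell\langle\phi\rangle}|\Delta(Z_1)|^2.$$
Hence
$$\operatorname{vol}\mathcal V\gtrsim e^{2m\ell\langle\phi\rangle-4mE(\phi)}.\tag{8}$$

By (6), every $v\in\mathcal V$ satisfies $1+|v|^2\le\mathrm{poly}\,e^{2\phi}$. Lemma 1 gives
$$\det\mathsf T_\nu(1+|v|^2)\lesssim e^{2\nu\langle\phi\rangle+4E(\phi)}.\tag{9}$$
Evaluate (6) at a point with $|\theta|\le M^{-2}$ whose distance from $Z_1$ is at least $M^{-3}/3$. This shows that $\|v\|\ge e^t/\mathrm{poly}$.

*Step 3: a signal annihilated by $v$.* Fix $v\in\mathcal V$. By Rouché's theorem, $v^{(1)}$ has one zero within $M^{-6}$ of each point of $Z_1$. Call the set of these zeros $Z_1'$. Replacing $Z_1$ by $Z_1'$ changes the Vandermonde determinants above by bounded factors.

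Define a signal $y^\circ$ of length $M$ by prescribing, for $f\in\mathcal P_M^m$,
$$y^\circ[f]=\sum_{\zeta\in Z_1'}f^{(1)}(\zeta)+\sum_{i=2}^m\sum_{\zeta\in Z_i}\Big(f^{(i)}(\zeta)-\frac{v^{(i)}(\zeta)}{v^{(1)}(\zeta)}f^{(1)}(\zeta)\Big).$$
The quotients have modulus at most one, so $\|y^\circ\|\le\mathrm{poly}$. Also, $\mathcal H(y^\circ)v=0$.

The matrix $\mathcal H'(y^\circ)$ is a product of two matrices. The first is the $\nu\times m\ell$ Vandermonde matrix on $Z_1'\cup Z_2\cup\cdots\cup Z_m$. Completing it with $Z_0$ and using Laplace expansion shows that it has a maximal minor of modulus $\gtrsim1$. The second is block triangular, with determinant $\pm\Delta(Z_1')\prod_{i\ge2}\Delta(Z_i)$. By (7), some maximal minor $\mu(y)$ of $\mathcal H'(y)$ satisfies
$$|\mu(y^\circ/\|y^\circ\|)|^2\gtrsim e^{-4E(\phi)}.\tag{10}$$

*Step 4: change of measure.* Under a new law $\mathbb Q$, choose $v$ uniformly in $\mathcal V$. Given $v$, draw $y$ with density
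$$\det\mathsf T_\nu(1+|v|^2)\,e^{-\|\mathcal H(y)v\|^2}$$
relative to $\mathbb P$. Then $\mathbb E_{\mathbb Q}\|\mathcal Hv\|^2\le\nu$, so $\|\mathcal Hv\|^2\le4\nu$ with probability at least $3/4$.

Given $v$, the coordinate of $y$ along $y^\circ/\|y^\circ\|$ remains standard Gaussian and independent of the orthogonal component. In this coordinate, $\mu$ is a polynomial of degree $m\ell$ with leading coefficient $\mu(y^\circ/\|y^\circ\|)$. Apply Lemma 2 with $r=1/2$, then (10) and the Cauchy–Binet formula. We find that the event
$$\mathcal A=\Big\{\sigma_{\min}(\mathcal H)\le\mathrm{poly}\,e^{-t},\quad \det(\mathcal H'^*\mathcal H')\gtrsim e^{-4E(\phi)}\Big\}$$
has $\mathbb Q$-probability at least $1/2$.

Integrating over the whole affine space gives
$$\int_{\mathcal V}e^{-\|\mathcal Hv\|^2}dv\le\frac{\pi^{m\ell}}{\det(\mathcal H'^*\mathcal H')}.$$
By (8) and (9), on $\mathcal A$ the density of the $y$-marginal of $\mathbb Q$ is $\lesssim e^{2d\langle\phi\rangle+4\kappa E(\phi)}$. Therefore
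$$\mathbb P[\mathcal A]\gtrsim e^{-2d\langle\phi\rangle-4\kappa E(\phi)},$$
and Lemma 5 concludes the proof. ∎

## IV. Excitation level of white noise

We now split a long record into frequency bands. Each band, sampled at a low rate, is a short record of the kind just studied.

**Theorem 1 (Excitation level).** Suppose that Assumption 1 holds, and fix $\delta>0$. Let $L\to\infty$ with
$$(m+\delta)L\le N=o\Big(\frac{L\log L}{(\log\log L)^2}\Big).$$
Then
$$\frac{\log(1/\lambda_{L,N})}{2\sqrt{\log L/\mathcal I(N/L)}}\to1\qquad\text{in probability}.$$

*Proof.* Whitening changes $\lambda_{L,N}$ by a bounded factor, so assume that the covariance is $I$. Put $\mathcal I=\mathcal I(N/L)$ and $t_*=\sqrt{\log L/\mathcal I}$. Then $\log\log L=o(t_*)$ and $t_*=O(\sqrt{\log L})$. Fix $\eta\in(0,1)$.

*Step 1: bands.* Let $D$ be an even integer nearest to $L\sqrt{\log\log L}/t_*^{3/2}$. Let $J$ be the least odd integer above $2(N+L)/D$. Put
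$$P=DJ,\quad r=\lceil100t_*\rceil,\quad \ell^\pm=\lceil L/D\rceil\pm(r+1),\quad \nu^\pm=\lceil N/D\rceil\pm(r+1).$$
We have $J\le(\log L)^2$ and $D,P=L^{1+o(1)}$. For $t\asymp t_*$, both pairs $(\ell^+,\nu^-)$ and $(\ell^-,\nu^+)$ satisfy (2), with $\delta/2$ in place of $\delta$. Their rates are $(1+o(1))\mathcal I$.

With $\omega=e^{2\pi\mathrm i/P}$, write
$$u(k)=P^{-1/2}\sum_{p\in\mathbb Z_P}\hat u(p)\omega^{pk}\qquad(0\le k<P).$$
By Gaussian tails or Hoeffding's inequality, $\max_p|\hat u(p)|\le\log L$ with probability tending to one. The deterministic estimates below are made on this event.

The band with center $p_0$ defines the $J$-periodic signal
$$y(j)=J^{-1/2}\sum_{|q|<J/2}\hat u(p_0+q)\,\omega^{qDj}.$$
Call the band *complex* if it contains neither $0$ nor $P/2$, and *real* if $p_0\in\{0,P/2\}$. For Gaussian $u$, one period of $y$ is standard complex or real Gaussian, respectively. Disjoint bands inside $(0,P/2)$ are then independent.

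Every frequency lies within $(J+1)/4$ of the center of a real or complex band. When working with one band, we may take its center to be $0$. Indeed, replacing $u(k)$ by $\omega^{-p_0k}u(k)$ and $v(z)$ by $v(\omega^{p_0}z)$ preserves all relevant norms.

We use the filter $g=b^r$, where $b(z)=(1+z+\cdots+z^{D-1})/D$. Its coefficients satisfy
$$0\le g_i\le1/D,\qquad \sum_jDg_{jD+i}=1.$$
For large $D$, we have $|b(e^{\mathrm i\theta})|\le0.95$ on $\pi/(2D)\le|\theta|\le\pi$. Moreover, $\sum_q|b(\omega^q)|^2=J$. With distances measured in $\mathbb Z_P$, it follows that
$$\sum_{|q|\ge J/4}|g(\omega^q)|\le J(0.95)^{r-2}\le e^{-4t_*}.\tag{11}$$

*Step 2: from the long record to a band.* Let $\epsilon=e^{-(1+\eta)t_*}$, and suppose that $\lambda_{L,N}\le\epsilon^2$. Choose $v\in\mathcal P_L^m$ with $\|v\|=1$ such that $\xi=\mathcal H_{L,N}(u)v$ satisfies $\|\xi\|^2\le N\epsilon^2$. For $p\in\mathbb Z_P$, define
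$$V^p(z)=v(z)g(\omega^{-p}z),$$
$$\Omega_p=\sum_{|q-p|\ge J/4}|V^p(\omega^q)|,\qquad R_p^2=D\sum_{0\le j<\nu^-}|(V^p\star u)(jD)|^2.$$

Young's convolution inequality and (11) give $P^{-1}\sum_p\Omega_p^2\le e^{-8t_*}$. Also,
$$(V^p\star u)(jD)=\sum_ig_i\,\omega^{-pi}\xi(jD+i),$$
and every index in this sum is below $N$. Orthogonality in $p$ gives
$$\frac1P\sum_pR_p^2=\sum_{j,i}Dg_i^2|\xi(jD+i)|^2\le\frac{\|\xi\|^2}D\le J\epsilon^2.$$
Since $P^{-1}\sum_p|v(\omega^p)|^2=1$, some $p$ satisfies
$$\epsilon^2|v(\omega^p)|^2>\Omega_p^2+R_p^2/(2J).\tag{12}$$

Choose a real or complex band whose center is within $(J+1)/4$ of $p$, and move that center to $0$. All frequencies outside the band are at distance at least $J/4$ from $p$. Define $f\in\mathcal P_{\ell^+}^m$ by $f_j=D\,V^p_{jD}$. Then
$$f(\omega^{qD})=\sum_{s=0}^{D-1}V^p(\omega^{q+sJ}).$$
In particular, $|f(\omega^{pD})|\ge|v(\omega^p)|-\Omega_p$, so $\|f\|\ge|v(\omega^p)|/(2\sqrt J)$.

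The Fourier expansion gives
$$\sqrt D\,(V^p\star u)(jD)=J^{-1/2}\sum_{|q|<J/2}\ \sum_{s=0}^{D-1}V^p(\omega^{q+sJ})^\top\hat u(q+sJ)\,\omega^{qDj}.$$
The quantity $(f\star y)(j)$ is the same sum with $\hat u(q)$ in place of $\hat u(q+sJ)$. Only the terms with $s\ne0$ differ, so
$$\|\mathcal H_{\ell^+,\nu^-}(y)f\|\le R_p+2\Omega_p\log L.$$
By (12), this band satisfies
$$\sigma_{\min}(\mathcal H_{\ell^+,\nu^-}(y))\le(\log L)^{O(1)}\epsilon=e^{-(1+\eta-o(1))t_*}.\tag{13}$$

*Step 3: from a band to the long record.* Define
$$s(y)=\min\big\{\|\mathcal H_{\ell^-,\nu^+}(y)f\|:\|f\|=1,\ |f(1)|\ge1\big\}.$$
Suppose that a band has $s(y)\le2\epsilon'$, where $\epsilon'=e^{-(1-\eta)t_*}$. Move its center to $0$, take a minimizer $f$, and put $v(z)=f(z^D)g(z)\in\mathcal P_L^m$. Since $|v(1)|\ge1$, we have $\|v\|^2\ge1/L$.

For $0\le k<N$,
$$\sqrt D\,(v\star u)(k)=J^{-1/2}\sum_{|q|<J/2}\ \sum_{s=0}^{D-1}f(\omega^{qD})^\top\hat u(q+sJ)\,g(\omega^{q+sJ})\,\omega^{(q+sJ)k}.$$
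Replacing $\hat u(q+sJ)$ by $\hat u(q)$ changes this sum by at most $2e^{-4t_*}\log L\le\epsilon'$, by (11). The new sum equals
$$\sum_jDg_{jD-k}\,(f\star y)(j),$$
which is a convex combination over indices $0\le j<\nu^+$. Hence $\sqrt D\,|(v\star u)(k)|\le3\epsilon'$, and
$$\lambda_{L,N}\le9(L/D)\,\epsilon'^2=e^{-2(1-\eta-o(1))t_*}.\tag{14}$$

*Step 4: Gaussian inputs.* By Proposition 1, a complex band satisfies (13) with probability at most $L^{-(1+\eta)^2+o(1)}$. Each of the two real bands does so with probability $o(1)$. There are at most $P$ bands, so $\lambda_{L,N}>\epsilon^2$ with probability tending to one.

For the converse, let $F(x)=\mathbb P[s(y)\le x]$ for a complex Gaussian band. Every unit-norm $f\in\mathcal P_{\ell^-}^m$ satisfies $|f|\ge1$ at some $J$th root of unity. The law of $y$ is invariant under modulation by these roots. Proposition 2 thus gives
$$F(\epsilon')\ge J^{-1}\,\mathbb P[\sigma_{\min}(\mathcal H_{\ell^-,\nu^+}(y))\le\epsilon']\ge L^{-(1-\eta)^2-o(1)}.\tag{15}$$
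There are $L^{1-o(1)}$ disjoint bands inside $(0,P/2)$. With probability tending to one, at least one has $s(y)\le\epsilon'$, and (14) follows. Since $\eta$ is arbitrary, the Gaussian case is proved.

*Step 5: bounded inputs.* The signals of one or two bands form a real vector of dimension at most $4mJ$. It is a sum of independent zero-mean vectors of norm $O(D^{-1/2})$, and has the same covariance as in the Gaussian case. Lemma 3, with neighborhoods of radius $L^{-1/4}$, has error at most $L^{-10}$.

Both $s(y)$ and the singular value in (13) are $\sqrt J$-Lipschitz in $y$. Their thresholds therefore change by at most $h=\sqrt J\,L^{-1/4}$, and the union bound in Step 4 remains valid.

For the converse, put $x_i=\epsilon'+2ih$ for $0\le i\le L^{1/8}$. These numbers are at most $2\epsilon'$. Since $1/L\le F(x_0)$ and $F\le1$, some $i$ satisfies $F(x_{i+1})\le(1+o(1))F(x_i)$.

Consider the events $s(y)\le x_i+h$ for the disjoint bands of Step 4. Each has probability at least $F(x_i)-L^{-10}$. Each pairwise intersection has probability at most $F(x_{i+1})^2+L^{-10}$. By (15) and the second moment inequality, at least one occurs with probability tending to one. This again gives (14). ∎

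For example, a scalar Gaussian or random binary input with $N=2L$ has
$$\lambda_{L,2L}=\exp\Big(-\big(\sqrt{\tfrac43\log4}+o(1)\big)\sqrt{\log L}\Big).$$
When $N/L\to\infty$ within the range of the theorem, the exponent simplifies to $-(2+o(1))\sqrt{(L/N)\log L}$ for every fixed $m$.

## V. Exploration from a single trajectory

Let $\chi$ be a monic real polynomial of degree $L-1$ with $\chi(A)=0$. One may always take the characteristic polynomial, with $L=n+1$. Define
$$\sum_{j=0}^{L-1}\Gamma_jz^j=\chi(z)\begin{bmatrix}(zI-A)^{-1}B\\I\end{bmatrix},\qquad W=\frac{\sum_j\Gamma_j\Gamma_j^\top}{\max_{|z|=1}|\chi(z)|^2}.$$
The matrix $W$ does not depend on the experiment, and it is positive definite when $(A,B)$ is controllable.

The *delay line* is the system whose state stores the last $L-1$ inputs. For it, $\chi=z^{L-1}$ and $W=I$.

The next lemma uses the Cayley–Hamilton argument of the quantitative fundamental lemma [4], [5].

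**Lemma 6 (Transfer to state-input data).** Let $T=N+L-1$. For every input and initial state,
$$S_T\succeq\frac NT\,\lambda_{L,N}\,W.$$
For the delay line, $\inf_{x(0)}\lambda_{\min}(S_T)=(N/T)\lambda_{L,N}$.

*Proof.* Since $\chi(A)=0$,
$$\sum_j\chi_j\begin{bmatrix}x(k+j)\\u(k+j)\end{bmatrix}=\sum_j\Gamma_ju(k+j).$$
Multiply by a row vector $\xi^\top$, square, and sum over $0\le k<N$. The left side is at most $\max_{|z|=1}|\chi|^2\,T\,\xi^\top S_T\xi$. The right side is at least $N\lambda_{L,N}\sum_j|\Gamma_j^\top\xi|^2$. This proves the inequality.

For the delay line, the initial state consists of $u(-L+1),\ldots,u(-1)$. Given $v$ with $v_0\ne0$, choose these values backward so that $(v\star u)(k)=0$ for $-L<k<0$. Then $T\,v^\top S_Tv=\|\mathcal H_{L,N}(u)v\|^2$. Such vectors $v$ are dense, which proves the equality. ∎

**Theorem 2 (Length of exploration).** Suppose that Assumption 1 holds. Let $L\to\infty$, and let $\varepsilon=\varepsilon_L$ satisfy $\log(1/\varepsilon)/\log\log L\to\infty$. Put
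$$c_\varepsilon=m+\frac{m+2}{\exp\Big(\dfrac{(m+2)\log^2(1/\varepsilon)}{4\log L}\Big)-1}.$$

1. Fix $\eta>0$, and let $T=\lceil(1+\eta)c_\varepsilon L\rceil+L-1$. With probability tending to one, $S_T\succ\varepsilon W$ holds simultaneously for all initial states, all controllable pairs $(A,B)$, and all monic real $\chi$ of degree $L-1$ with $\chi(A)=0$.
2. For the delay line initialized with $L-1$ further independent samples of the input, $\tau_\varepsilon/(c_\varepsilon L)\to1$ in probability.

*Proof.* The definition of $c_\varepsilon$ is equivalent to
$$2\sqrt{\log L/\mathcal I(c_\varepsilon)}=\log(1/\varepsilon).$$
Moreover, $c_\varepsilon=o(\log L/(\log\log L)^2)$.

Take $N=\lceil(1+\eta)c_\varepsilon L\rceil$. Theorem 1 and (1) give a constant $\eta'>0$ such that $\lambda_{L,N}\ge\varepsilon^{1-\eta'}$ with probability tending to one. Since $N/T\ge1/2$, Lemma 6 proves the first claim.

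For the second claim, shifting time identifies the process $\lambda_{\min}(S_T)$ in law with $\lambda_{L,T}$. The preceding bound gives $\tau_\varepsilon\le\lceil(1+\eta)c_\varepsilon L\rceil$ with probability tending to one.

Rank considerations give $\tau_\varepsilon\ge mL$. This is a sufficient lower bound when $c_\varepsilon\le(1+\eta)^2m$. Otherwise, put $N'=\lfloor c_\varepsilon L/(1+\eta)\rfloor$. Theorem 1 and (1) give $\lambda_{L,N'}\le\varepsilon^{1+\eta''}$ with probability tending to one, for a constant $\eta''>0$.

The product $T\lambda_{L,T}$ is nondecreasing in $T$. Thus, for $mL\le T\le N'$,
$$\lambda_{L,T}\le c_\varepsilon\,\varepsilon^{1+\eta''}<\varepsilon.$$
Hence $\tau_\varepsilon>N'$. Letting $\eta\to0$ completes the proof. ∎

The first claim needs no restarts and no stability assumption. The second shows that the critical thresholds have $\log(1/\varepsilon)\asymp\sqrt{\log L}$. On the randomly initialized delay line, a threshold $\varepsilon=L^{-a}$ with $a>0$ is reached after $(1+o(1))mL$ samples, which is asymptotically the rank bound. If $\log(1/\varepsilon)=o(\sqrt{\log L})$, no fixed multiple of $L$ samples suffices.

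## VI. Conclusion

For Gaussian or bounded white noise with a fixed number of channels, we determined the logarithmic asymptotics of the excitation level when $(m+\delta)L\le N=o(L\log L/(\log\log L)^2)$. The result gives a single-trajectory validity guarantee for controllable systems, and that guarantee is attained by the delay line with a worst-case initial state.

The exact asymptotics for $N=mL+o(L)$, and the exact stopping time for a fixed threshold, are not obtained here. For a particular plant, the matrix $W$ can be poorly conditioned and the guarantee conservative.
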